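\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Exit Distance Classification\\ for the Gap Heuristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gap heuristic estimates the cost of sorting a stack of pancakes by counting the touching pairs whose sizes are not consecutive.
Building on a lemma of Fischer and Ginzinger, Valenzano and Yang showed that this count can be lowered within three flips in every unsorted stack, and determined which stacks need one, two, and three.
We give a short, self-contained proof of their classification.
A single criterion decides, from the original stack, whether two flips are enough.
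One direction of it yields the part previously taken from Fischer and Ginzinger, and the other replaces the case analysis in the lower bound.
\end{abstract}

\section{Background}

We first fix our terminology, most of which is that of \citet{VY:formal}.

\subsection{Stacks and Flips}

A \textbf{state} of the $N$-pancake puzzle is a permutation $\pi = \langle \pi[1], \dots, \pi[N] \rangle$ of $1, \dots, N$, which lists the pancake sizes from the top of the stack downward.
We treat the \textbf{plate} as one more pancake, $\pi[N+1] = N+1$, that never moves.
For $2 \leq i \leq N$, the \textbf{move} or \textbf{flip} $M_i$ reverses the top $i$ pancakes and produces the state $M_i(\pi)$.
We also call it the flip \textbf{under} $\pi[i]$.
It is convenient to write $M_1$ for doing nothing, which is not counted as a move.
The \textbf{goal} is $\langle 1, \dots, N \rangle$, and $h^*(\pi)$ is the least number of moves that take $\pi$ to the goal.

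\subsection{The Gap Heuristic}

Two pancakes \textbf{touch} if their locations differ by $1$, and they are \textbf{partners} if their sizes differ by $1$.
A touching pair is an \textbf{adjacency} if its members are partners, and a \textbf{gap} otherwise.
The \textbf{gap heuristic} $h^G(\pi)$ is the number of gaps in $\pi$ \citep{Helmert}.
For example, the gaps of $\langle 1, 2, 5, 4, 3 \rangle$ are $\{2,5\}$ and $\{3,6\}$.

The only change that $M_i$ makes to the touching pairs is the replacement
\begin{equation}\label{eq:flip}
    \{\pi[i], \pi[i+1]\} \;\longrightarrow\; \{\pi[1], \pi[i+1]\}.
\end{equation}
A move therefore changes $h^G$ by $-1$, $0$, or $1$, and is accordingly called \textbf{gap decreasing}, \textbf{gap neutral}, or \textbf{gap increasing}.
We say that $M_i$ is a flip \textbf{at a gap} if the pair on the left of (\ref{eq:flip}) is a gap.
Such a flip is never gap increasing.
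A state with no gap decreasing move is \textbf{locked}.

\section{Gap Neutral Moves in Locked States}

In this section, we recover the first result of \citet{VY:formal} by flipping at the lowest gap.

\begin{theorem}\label{thm:neutral}
Every locked state other than the goal has a gap neutral move.
\end{theorem}
\begin{proof}
Let $n$ be the largest location with $\pi[n] \neq n$.
Then $1 \leq \pi[n] < n$ and $\pi[n+1] = n+1$, so $M_n$ is a move and is a flip at a gap.
Hence it is not gap increasing, and it is not gap decreasing because $\pi$ is locked.
\end{proof}

\section{Exit Distances of the Gap Heuristic}

In this section, we prove the classification of \citet{VY:formal}; see also their conference paper \citep{VY:socs}.
Their proof has two parts.
Locked states outside a special family are handled by citing Lemma 5 of \citet{FG}, whose analysis distinguishes types of edges in the breakpoint graph.
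Inside the family, the lower bound is proved by dividing the possible first moves into three cases, two of which are divided again, and examining the states that result.
We derive both parts from Lemma \ref{lemma:criterion}, and use no result of these papers.

For a non-goal state $\pi$, let $d(\pi)$ be the least number of moves that lead to a state with fewer gaps.
Thus $\pi$ is locked exactly when $d(\pi) > 1$.
The \textbf{exit distance} of $\pi$ \citep{Hoffmann} is the least number of moves that lead to a state which has $h^G(\pi)$ gaps and is not locked.
As a move changes $h^G$ by at most $1$, the exit distance equals $d(\pi) - 1$.

Like Valenzano and Yang, we work with states in which $\pi[N] \neq N$, so that there is a gap directly above the plate.
We remove this restriction at the end of the section.
The gaps cut $\pi[1], \dots, \pi[N]$ into \textbf{strips}, each of which is an ascending or descending run of consecutive integers.
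We call the strip in locations $a, \dots, b$ \textbf{regular} if $a < b$ and it reads $\langle b, b-1, \dots, a \rangle$.
All strips are regular exactly when they all descend, have at least two pancakes, and appear in increasing order.
The special family can therefore be described as follows.

\begin{definition}
A \textbf{Fischer-Ginzinger (FG) state} is a state with two or more strips, all of them regular.
It is \textbf{easy} if it equals $\langle N-2, \dots, 1, N, N-1 \rangle$, and \textbf{hard} otherwise.
\end{definition}

The proof needs one further notion.

\begin{definition}
A pancake $y$ is \textbf{open to} a pancake $x$ if they are partners and $y$ has a gap on the side facing $x$.
That is, the gap is directly below $y$ if $x$ is lower in the stack, and directly above $y$ if $x$ is higher.
\end{definition}

For example, in $\langle 1, 2, 5, 4, 3 \rangle$ pancake $2$ is open to $3$, but $3$ is not open to $2$.
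The reason for the definition is that flipping $x$ to the top leaves every side that faced $x$ facing upward.

\begin{lemma}\label{lemma:criterion}
Let $\pi$ be a non-goal state.
\begin{itemize}
\item[(a)] $d(\pi) = 1$ if and only if some pancake is open to $\pi[1]$.
\item[(b)] $d(\pi) \leq 2$ if and only if there is an $i$, $1 \leq i \leq N$, such that some pancake is open to $\pi[i]$ and $M_i$ is not gap increasing.
\end{itemize}
\end{lemma}
\begin{proof}
Let $x = \pi[i]$, which is the top pancake of $M_i(\pi)$.
By (\ref{eq:flip}), the gap decreasing moves of $M_i(\pi)$ correspond to the partners $y$ of $x$ that have a gap directly above them in $M_i(\pi)$.
The move is $M_i$ itself exactly when $y = \pi[i+1]$, and this pancake is never open to $x$, since it touches $x$ in $\pi$.
For any other partner $y$, the pancake directly above $y$ in $M_i(\pi)$ is the one that touches $y$ in $\pi$ on the side facing $x$, because the pancakes above $x$ are reversed and those below $x$ are not.
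Hence
\begin{center}
$M_i(\pi)$ has a gap decreasing move other than $M_i$ \quad$\Longleftrightarrow$\quad some pancake is open to $\pi[i]$ in $\pi$.
\end{center}
Taking $i = 1$ gives (a).
Part (b) follows as well, since $d(\pi) \leq 2$ holds exactly when some $M_i$ that is not gap increasing (possibly $M_1$) can be followed by a gap decreasing move that does not undo it.
\end{proof}

We apply the lemma first to the states outside the family.
This result is due to \citet{FG}.
The two-flip sequences behind it, and the idea that their absence forces the shape of the strips, belong to their work; such sequences already occur in \citet{GP}.

\begin{theorem}\label{thm:nonfg}
If $\pi[N] \neq N$ and $\pi$ is not an FG state, then $d(\pi) \leq 2$.
In particular, such a state has exit distance $1$ if it is locked.
\end{theorem}
\begin{proof}
If all strips are regular, then there is only one, and $M_N$ sorts $\pi$.
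Otherwise, consider the highest strip that is not regular.
Let it start at location $a$, and let $x$ be its bottom pancake.
The pancakes above this strip are $1, \dots, a-1$, so $x \geq a$.

Some partner $y$ of $x$ is lower in the stack than $x$.
If not, then $x+1$ lies in the strip, which therefore has at least two pancakes and descends to $x$.
Then $x-1$ is neither in the strip nor below it, so $x = a$ and the strip is regular, a contradiction.

There is a gap directly below $x$, so $x$ is open to $y$ and does not touch it.
If there is a gap directly above $y$, then $y$ is also open to $x$, and we flip under $x$.
If not, then the pancake directly above $y$ is its other partner.
So $y$ is not the plate and has a gap directly below it, and we flip under $y$.
Either flip is at a gap, and so it meets the condition of Lemma \ref{lemma:criterion}(b).
\end{proof}

In an FG state, the same lemma leaves just one first move to examine.

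\begin{theorem}\label{thm:fg}
Every FG state is locked.
Its exit distance is $1$ if it is easy, and $2$ if it is hard.
\end{theorem}
\begin{proof}
In a strip $\langle b, \dots, a \rangle$ of an FG state $\pi$, only the two ends can belong to a gap.
Pancake $b$ has no gap directly below it, and its partners are lower in the stack.
Pancake $a$ has no gap directly above it, and its partners are higher.
So the only pancake that is open to another is the plate, which is open to $N$.

Let $N = \pi[i]$.
This is the top of the last strip, so $i > 1$ and $\pi[i+1] = N-1$.
By Lemma \ref{lemma:criterion}, $\pi$ is locked, and $d(\pi) = 2$ if and only if $M_i$ is not gap increasing.
As $M_i$ replaces the adjacency $\{N, N-1\}$ by $\{\pi[1], N-1\}$, this holds if and only if $\pi[1] = N-2$.
Since $\pi[1]$ is the size of the first strip, that says exactly that $\pi$ is easy.

It remains to show that $d(\pi) \leq 3$.
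Reversing the first strip is a flip at a gap, it leaves $\pi[N]$ in place, and it puts pancake $1$ on top.
No FG state starts with $1$, so by Theorem \ref{thm:nonfg} two more moves suffice.
\end{proof}

This completes the classification for $\pi[N] \neq N$: the exit distance is $0$ if $\pi$ is not locked, $2$ if $\pi$ is a hard FG state, and $1$ in all other cases.

Valenzano and Yang also show that $h^*(\pi) = 3$ for an easy FG state, and we include their argument for completeness.
The state is locked and has two gaps, so $h^*(\pi) \geq 3$.
The moves $M_{N-1}$, $M_N$, $M_{N-1}$ take it through $\langle N, 1, \dots, N-1 \rangle$ and $\langle N-1, \dots, 1, N \rangle$ to the goal.

Finally, we check that pancakes already in place at the bottom may be ignored.
Let $\pi$ be any non-goal state, let $n$ be the largest location with $\pi[n] \neq n$, and let $\sigma = \langle \pi[1], \dots, \pi[n] \rangle$.
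A sequence of moves from $M_2, \dots, M_n$ has the same effect on the gaps of $\pi$ as on those of $\sigma$, so $d(\pi) \leq d(\sigma) \leq 3$.
The first move $M_k$ with $k > n$ in any sequence is gap increasing, since it separates $k$ from $k+1$ and puts a pancake of size at most $n$ on $k+1$.
It thus cannot occur in a sequence of at most two moves that lowers $h^G$.
Hence $d(\pi) = d(\sigma)$, and the classification of $\sigma$ gives the exit distance of $\pi$.

\section{Conclusion}

We have reproved Valenzano and Yang's description of the exit distance of every non-goal pancake state, including the part that rested on Fischer and Ginzinger's lemma.
The argument asks only which pancakes have a gap facing a partner.
The highest strip that is not regular supplies such a pancake together with a usable first flip.
In an FG state the plate is the only such pancake, and testing a single flip separates the easy states from the hard ones.

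\begin{thebibliography}{9}

\bibitem[Fischer and Ginzinger(2005)]{FG}
Fischer, J., and Ginzinger, S.~W. 2005.
A 2-approximation algorithm for sorting by prefix reversals.
In \emph{Algorithms -- ESA 2005}, Lecture Notes in Computer Science 3669, 415--425. Springer.

\bibitem[Gates and Papadimitriou(1979)]{GP}
Gates, W.~H., and Papadimitriou, C.~H. 1979.
Bounds for sorting by prefix reversal.
\emph{Discrete Mathematics} 27:47--57.

\bibitem[Helmert(2010)]{Helmert}
Helmert, M. 2010.
Landmark heuristics for the pancake problem.
In \emph{Proceedings of the Third Annual Symposium on Combinatorial Search}.
doi:10.1609/socs.v1i1.18176.

\bibitem[Hoffmann(2005)]{Hoffmann}
Hoffmann, J. 2005.
Where `ignoring delete lists' works: Local search topology in planning benchmarks.
\emph{Journal of Artificial Intelligence Research} 24:685--758.

\bibitem[Valenzano and Yang(2017a)]{VY:formal}
Valenzano, R., and Yang, D.~S. 2017a.
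A formal characterization of the local search topology of the gap heuristic.
arXiv:1705.04665.

\bibitem[Valenzano and Yang(2017b)]{VY:socs}
Valenzano, R., and Yang, D.~S. 2017b.
An analysis and enhancement of the gap heuristic for the pancake puzzle.
In \emph{Proceedings of the Tenth Annual Symposium on Combinatorial Search}.
doi:10.1609/socs.v8i1.18433.

\end{thebibliography}

\end{document}
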